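# How Decision-Friendly Is AUC$_\mu$? The Label Cost of Turning Perfect Scores into Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

AUC$_\mu$ is a multiclass ranking metric proposed for two-stage classification, where one first learns scores and then learns a decision rule. We ask how many labels the second stage needs, in the worst case, when the population AUC$_\mu$ is exactly 1. With $K$ classes and $N\ge K$ i.i.d. examples, we prove that the best expected accuracy any learner can guarantee is $\Theta(\min\{1,\sqrt N/K\})$, and the best expected error is $\Theta(\min\{1,K^2/N\})$. In contrast, a perfect Hand–Till MAUC gives error at most $K/N$.

We then consider all metrics that average a kernel over $k$ examples and, like AUC$_\mu$, equal 1 whenever class thresholds can classify perfectly. For fixed $k$, a perfect value of the best such metric leaves a label cost of $\Theta(\mathrm{ex}/\varepsilon)$ for small error $\varepsilon$. Here $\mathrm{ex}$ is the largest number of edges in a $K$-vertex graph of girth greater than $k$. For a fixed accuracy strictly between $1/r$ and $1/(r-1)$, the cost has the order of the corresponding number for $r$-uniform hypergraphs. The learners that attain these bounds are not claimed to be computationally efficient.

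## Introduction

A ranking metric evaluates scores, while a classifier must output labels. With two classes, one threshold connects the two. With many classes, the connection depends on how AUC is extended.

Gao et al. (2023) argue that AUC$_\mu$ (Kleiman and Page 2019) suits the decision process better than MAUC (Hand and Till 2001). They require a metric to equal 1 whenever additive class thresholds turn the scores into a perfect classifier. AUC$_\mu$ meets this requirement and MAUC does not. They therefore maximize AUC$_\mu$ first and fit thresholds afterward. Their generalization bound concerns the first stage.

In this paper we study the second stage, assuming that the first has succeeded completely. Thresholds may still fail, because AUC$_\mu=1$ expresses pairwise monotonicity, whereas thresholds require cyclic monotonicity (Rochet 1987). One might hope to repair this with a better decision rule or a better metric. We determine how much either repair can achieve.

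Our contributions are as follows.

- **Better decision rules.** We find the minimax learning curve under AUC$_\mu=1$, up to universal constants, for $N\ge K$. With an average of $m$ labels per class, $1\le m\le K$, the guaranteed accuracy is only $\Theta(\sqrt{m/K})$. Under MAUC $=1$ it is at least $1-1/m$.
- **Better metrics.** Among metrics that average over $k$ examples and meet the requirement above, we identify the best one. For fixed $k$, its label cost has the order of an extremal girth number. This holds even where the order of that number is an open problem. In particular, no fixed $k$ gives small error at a cost linear in $K$.
- **Larger margins.** For scores in the probability simplex, pairwise margins above $1/2$ restore a linear cost. The value $1/2$ is sharp.

Standard multiclass bounds based on the Natarajan dimension lose a factor $\log K$ and give no guarantee below that dimension (Daniely et al. 2015). Our upper bounds remove this factor for fixed $k$, and for AUC$_\mu$ they also cover the range $K\le N\le K^2$. Related work and all proofs appear in the Appendices.

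## Learning Decisions after AUC$_\mu$

### Preliminary

**Notations.** There are $K\ge2$ classes. The scoring function $f$ is fixed, so an example is a pair $(v,y)$ with $v=f(x)\in\mathbb R^K$ and $y\in[K]$. Class priors are positive and otherwise arbitrary. We write $\mathbf 1_L$ for the indicator vector of $L\subseteq[K]$. Our lower bounds take $f$ to be the identity, so they also apply to learners that see $x$.

**Multiclass extensions of AUC.** For independent examples $(v,i)$ and $(u,j)$ from classes $i\ne j$, let
$$\Delta=(v^i-v^j)+(u^j-u^i).$$
AUC$_\mu$ averages $\mathbb P(\Delta>0)$ over ordered class pairs, and MAUC averages $\mathbb P(v^i>u^i)$. Both give half credit to ties.

**Definition 1 (Separability).** A list of examples is *separable* if some $\tau\in\mathbb R^K$ satisfies $v^y+\tau^y>v^j+\tau^j$ for every $(v,y)$ in the list and every $j\neq y$. It is *$k$-separable* if every sublist of at most $k$ examples is separable. For $k\ge2$, let $\mathcal P_k$ be the set of distributions under which $k$ independent examples are almost surely separable.

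These inequalities are difference constraints. By the usual cycle criterion, a finite list is separable exactly when
$$\sum_{t=1}^m\big(v_t^{y_t}-v_t^{y_{t+1}}\big)>0,\qquad y_{m+1}=y_1,\tag{1}$$
for every sequence of $m\ge2$ of its examples with distinct labels. It is $k$-separable exactly when (1) holds for $m\le k$. Thus $\mathcal P_2$ consists of the distributions with AUC$_\mu=1$.

### Metrics and the Decision Process

**Example 1.** Take the scores $(\frac12,\frac12,0)$, $(0,\frac12,\frac12)$ and $(\frac12,0,\frac12)$. Give each vector either label in its support. All eight labelings have $\Delta\ge\frac12$ on every pair with different labels. Hence knowing two labels says nothing about the third. The labeling $(1,2,3)$ is not separable.

**Definition 2 (Metric of order $k$).** A metric of order $k$ has the form
$$M=\sum_{\mathbf y\in[K]^k}w_{\mathbf y}\,\mathbb E\,\psi_{\mathbf y}(v_1,\dots,v_k).$$
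Here the $v_t$ are drawn independently from classes $y_t$, the $\psi_{\mathbf y}$ are fixed measurable kernels with values in $[0,1]$, and $w$ is a probability vector that may depend on the priors. We call $M$ *threshold-respecting* if $M=1$ whenever a single $\tau$ separates almost all examples.

This is the second principle in Claim 1 of Gao et al. (2023). Let $M_k$ be the metric with uniform $w$ whose kernel is the indicator of separability. Like AUC$_\mu$, it is unchanged when an example's scores are all shifted by the same amount.

**Proposition 1.** *Every threshold-respecting metric of order $k$ equals 1 throughout $\mathcal P_k$. The metric $M_k$ is threshold-respecting and equals 1 only on $\mathcal P_k$.*

Membership in $\mathcal P_k$ is therefore the most that a perfect value of such a metric can certify.

**Definition 3 (Minimax accuracy).** A decision learner is any measurable, possibly randomized, rule that predicts a label from a test score and $N$ labeled examples. With all examples i.i.d. from $P$, set
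$$A_k(K,N)=\sup_{\text{learner}}\ \inf_{P\in\mathcal P_k}\ \mathbb P(\text{the prediction is correct}).$$
The *label cost* $N_k(K,\alpha)$ is the least $N$ with $A_k(K,N)\ge\alpha$.

Two stronger assumptions serve as baselines.

**Proposition 2.** *If MAUC $=1$, a learner achieves expected error at most $K/(N+1)$. Moreover, $1-A_K(K,N)\le4K/(N+1)$. The latter bound covers every distribution that thresholds separate.*

## Methodology

### Hard Distributions from Hypergraphs

A hypergraph has *girth greater than $k$* if its vertex–edge incidence graph has no cycle of length at most $2k$. For $r\ge2$, let $\mathrm{ex}_r(K,k)$ be the largest number of edges in such an $r$-uniform hypergraph on $K$ vertices. For instance, $\mathrm{ex}_2(K,2)=\binom K2$.

We use classes as vertices and hide an independent labeling problem in each edge.

**Lemma 1.** *Take a hypergraph on $[K]$ of girth greater than $k$, and choose a subset $T_e$ of each edge $e$. Consider examples $(c\mathbf 1_L,y)$ with $c>0$, where $L\subseteq e$ and $L\cap T_e=\{y\}$ for some edge $e$. Every list of such examples is $k$-separable.*

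**Lemma 2 (Limits on all learners).** *Suppose an $r$-uniform hypergraph on $[K]$ has girth greater than $k$ and $d\ge1$ edges.*

*(a) $A_k(K,N)\le 1/r+N/d$.*

*(b) If $r=2$ and $N\ge1$, then $1-A_k(K,N)\ge\frac18\min\{1,d/N\}$.*

*(c) If $r$ is even and $d\ge N$, then $A_k(K,N)\le14/r$.*

The term $N/d$ in (a) comes from memorization. Part (c) removes it by letting the label vary within each edge.

### Decision Learning

Call a nonempty set $U\subseteq[K]^n$ *$k$-admissible* if there are scores $v_1,\dots,v_n$ that every labeling in $U$ makes $k$-separable. Let $U_{-x}$ be the projection that deletes coordinate $x$, and define
$$\lambda(U)=\frac1{n|U|}\sum_{x=1}^n|U_{-x}|.$$
This is the best probability of guessing a random coordinate of a uniform member of $U$ from its other coordinates.

**Lemma 3 (From labelings to learners).**

*(a) If $\lambda(U)\ge\alpha$ for every $k$-admissible $U\subseteq[K]^{N+1}$, then $A_k(K,N)\ge\alpha$.*

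*(b) Every nonempty $U\subseteq[K]^n$ has $\lambda(U)\ge|U|^{-1/n}$.*

*(c) If $\lambda(U)>\frac12$ for every $k$-admissible $U\subseteq[K]^{n_0}$, then $1-A_k(K,N)\le n_0/(N+1)$ for all $N$.*

Lemma 3 collects known tools, credited in Appendix A. Our task is to bound $\lambda$ for admissible sets.

## Generalization Analysis

### The Learning Curve under AUC$_\mu=1$

For pairs, we can count the admissible labelings directly.

**Lemma 4.** *If $n\le K^2$, every 2-admissible $U\subseteq[K]^n$ has $|U|\le(45K/\sqrt n)^n$.*

**Theorem 1 (Decisions after a perfect AUC$_\mu$).** *For $N\ge K\ge2$,*
$$\frac1{45}\min\Big\{1,\frac{\sqrt N}K\Big\}\le A_2(K,N)\le\frac{56\sqrt N}K,$$
*and $1-A_2(K,N)=\Theta(\min\{1,K^2/N\})$ with universal constants.*

**Remark 1.** By Proposition 1, these limits on accuracy hold for every threshold-respecting pairwise metric. Relative to the baselines in Proposition 2, any such metric loses a factor of order $K$ in the label cost of small error.

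### Metrics of Higher Order

For general $k$, the order of $\mathrm{ex}_r(K,k)$ is unknown. We avoid needing it by comparing these numbers across different values of $r$. The comparison lets us repeatedly shrink the set of possible labels at each point.

**Lemma 5.** *Let $K\ge r\ge2$ and $k\ge2$, and let $U\subseteq[K]^n$ be $k$-admissible.*

*(a) For $0<\varepsilon<1$, there is a constant $C_{k,r,\varepsilon}$ such that $n\ge C_{k,r,\varepsilon}\,\mathrm{ex}_r(K,k)$ implies $\lambda(U)\ge\frac1{r-1}-\varepsilon$.*

*(b) There is a universal $C$ such that $n\ge C(\ln k)^2\,\mathrm{ex}_2(K,k)$ implies $\lambda(U)>\frac12$.*

**Theorem 2 (Error and girth).** *There is a universal $C$ such that, for all $K,k\ge2$ and $N\ge1$,*
$$\frac18\min\Big\{1,\frac{\mathrm{ex}_2(K,k)}N\Big\}\le1-A_k(K,N)\le C(\ln k)^2\,\frac{\mathrm{ex}_2(K,k)}N.$$

**Theorem 3 (Accuracy and hypergraph girth).** *Fix $k,r\ge2$ and $\frac1r<\alpha<\frac1{r-1}$. For $K\ge r$,*
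$$N_k(K,\alpha)=\Theta\big(\mathrm{ex}_r(K,k)\big),$$
*with constants depending only on $k,r,\alpha$.*

We now insert three known facts, surveyed by Füredi and Simonovits (2013):

- For a universal $c>0$, we have $cK^{1+1/k}\le\mathrm{ex}_2(K,k)\le K^{1+1/\lfloor k/2\rfloor}+K$.
- The upper bound has the right order when $\lfloor k/2\rfloor\in\{1,2,3,5\}$. The Erdős girth conjecture asserts this for every fixed $k$.
- $K^2e^{-O(\sqrt{\ln K})}\le\mathrm{ex}_3(K,3)=o(K^2)$ (Ruzsa and Szemerédi 1978).

**Corollary 1.** *For $0<\varepsilon<\frac18$, the label cost $N_k(K,1-\varepsilon)$ has the following orders.*

| Order $k$ | 2, 3 | 4, 5 | 6, 7 | 10, 11 |
|---|---|---|---|---|
| Label cost | $K^2/\varepsilon$ | $K^{3/2}/\varepsilon$ | $K^{4/3}/\varepsilon$ | $K^{6/5}/\varepsilon$ |

*For any fixed $k$, the cost is $\Theta(K^{1+1/\lfloor k/2\rfloor}/\varepsilon)$ if and only if the girth conjecture holds for that $k$. For fixed $\varepsilon$ and $k=k(K)$, the cost is at most $K(\ln K)^{O(1)}$ if and only if $k=\Omega(\ln K/\ln\ln K)$.*

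For the last statement, note that $A_k$ is nondecreasing in $k$, so the upper bound may be applied with order $\min\{k,\lceil\ln K\rceil\}$.

**Corollary 2 (A jump at accuracy one half).** *For order 2, every fixed accuracy in $(0,1)$ costs $\Theta(K^2)$ labels as $K\to\infty$. For order 3, a fixed accuracy in $(\frac12,1)$ still costs $\Theta(K^2)$. A fixed accuracy in $(\frac13,\frac12)$ costs $o(K^2)$, but at least $K^2e^{-O(\sqrt{\ln K})}$.*

### Normalized Scores with a Margin

The experiments of Gao et al. (2023) use softmax outputs and margin-based losses. If a large enough margin is attained, it supplies information that AUC$_\mu$ does not.

**Proposition 3.** *Suppose the scores lie in the probability simplex. If $\Delta>\frac12$ almost surely for every class pair, the distribution belongs to $\mathcal P_K$, so expected error $4K/(N+1)$ is achievable. Under the weaker assumption $\Delta\ge\frac12$, every learner has worst-case expected error at least $\frac18\min\{1,\binom K2/N\}$.*

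## Conclusion

A perfect AUC$_\mu$ can leave $\binom K2$ independent choices to the decision stage. Metrics that inspect more examples reduce this number, at a rate set by the extremal girth problem.

Our upper bounds assume a metric value of exactly 1 and place no limit on computation. We have not determined whether the factor $(\ln k)^2$ in Theorem 2 is necessary. Theorem 3 does not cover the endpoints $\alpha=1/r$.

## Appendices

### A. Related Work

**From ranking to classification.** Narasimhan and Agarwal (2013) study the conversion of a binary ranking model into a classifier using additional data. Yang et al. (2021) and Gao et al. (2023) bound the generalization error of multiclass ranking objectives. The distinction between pairwise and cyclic monotonicity is classical in mechanism design (Rochet 1987; Saks and Yu 2005).

**Multiclass sample complexity.** The closest antecedent of our quadratic cost is Daniely, Sabato, and Shalev-Shwartz (2012). They show that the dimension of all-pairs classifiers grows quadratically with $K$, up to logarithms. To our knowledge, the square-root accuracy law and the girth characterizations are new.

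**Techniques.** Lemma 3(a) is the one-inclusion method (Haussler, Littlestone, and Warmuth 1994; Daniely and Shalev-Shwartz 2014). The linear-algebra argument in Lemma 3(c) is due to Hanneke et al. (2026) and Pabbaraju (2026). Storing independent bits on a high-girth graph is familiar from distance oracles (Thorup and Zwick 2005). Lemma 4 combines the encoding of Kleitman and Winston (1982) with the Kővári–Sós–Turán count.

Lemma 5 uses the generalized Sauer lemma of Daniely, Schapira, and Shahaf (2015), and entropy conditioning in the style of Raghavendra and Tan (2012). Reducing labels to short lists is an idea of Brukhim et al. (2022). Rudelson and Vershynin (2006) remove logarithms for real-valued classes using a comparable decay of dimensions.

### B. Proofs of Proposition 1 and Lemmas 1–3

**Proof of Proposition 1.** Fix $P\in\mathcal P_k$, a label tuple $\mathbf y$ with $w_{\mathbf y}>0$, and examples $(v_t,y_t)_{t\le k}$ separated by some $\tau$. Form a distribution with the priors of $P$ whose support consists of these examples and the examples $(\mathbf 1_{\{j\}}-\tau,j)$, $j\in[K]$.

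The vector $\tau$ separates this distribution, so its metric value is 1. This forces $\psi_{\mathbf y}(v_1,\dots,v_k)=1$. Under $P$ almost every tuple is separable, so $M=1$. The claims about $M_k$ follow from its definition and the positivity of the priors. ∎

**Proof of Lemma 1.** Every term in (1) is nonnegative. Suppose the sum vanishes for some $m\le k$, and let $L_t,e_t$ belong to the $t$-th example. Then $y_{t+1}\in L_t\subseteq e_t$ for every $t$.

Since $y_{t+1}\ne y_t$, we have $y_{t+1}\notin T_{e_t}$. But $y_{t+1}\in T_{e_{t+1}}$, so $e_t\neq e_{t+1}$. Thus $y_1,e_1,\dots,y_m,e_m,y_1$ is a closed non-backtracking walk in the incidence graph. It contains a cycle of length at most $2k$, a contradiction. ∎

**Proof of Lemma 2.** Call $(\mathbf 1_{\{j\}},j)$ an *anchor*. Singleton edges create no cycles, so Lemma 1 allows us to add all anchors. Giving them total mass $\beta$ makes every prior positive and changes the law of $N+1$ examples by at most $(N+1)\beta$ in total variation. In (a) and (c) we let $\beta\to0$ and omit them.

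In each part we draw a random distribution and bound the average performance of any learner.

(a) Give each edge $e$ an independent uniform label $y_e\in e$, and let $T_e=\{y_e\}$. An example is $(\mathbf 1_e/r,y_e)$ with $e$ uniform. The test edge occurs in the sample with probability at most $N/d$. Otherwise its label is conditionally uniform on $r$ values.

(b) Use the same examples, each with mass $p=1/(2\max\{d,N\})$. Spread the remaining mass uniformly over the anchors. The error is at least $\frac12dp(1-p)^N\ge dp/4$.

(c) Write $r=2u$. Choose the sets $T_e$ independently and uniformly among the $u$-subsets of $e$. To draw an example, choose $e$ uniformly and $y$ uniformly in $T_e$. Let $L$ consist of $y$ and an independent uniform subset of $e\setminus T_e$, and output $(\mathbf 1_L,y)$.

Reveal the edge of every example to the learner. Condition on these edges. Let $(\mathbf 1_L,y)$ be the test example, with edge $e$, and let $(\mathbf 1_{L_s},y_s)_{s\le t}$ be the training examples from $e$. All other examples are independent of these.

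Partition $e$ into cells according to membership in $L$, the sets $L_s$, and the singletons $\{y_s\}$. The joint law is invariant under permutations of $e$, and permutations within cells fix the observations. Hence the posterior of $y$ is constant on each cell. The success probability is therefore at most $\mathbb E[1/|Q|]$, where $Q$ is the cell containing $y$.

The event $y\in\{y_1,\dots,y_t\}$ has probability at most $t/u$. Outside it, $Q=L\setminus\bigcup_sL_s$, whose size is distributed as $1+\mathrm{Bin}(u,2^{-t-1})$. Since $\mathbb E[1/(1+\mathrm{Bin}(u,p))]\le1/(up)$, the success probability is at most $(t+2^{t+1})/u$.

Finally, $t\sim\mathrm{Bin}(N,1/d)$ and $d\ge N$. So $\mathbb Et\le1$ and $\mathbb E2^t=(1+1/d)^N<3$. The accuracy is at most $7/u=14/r$. ∎

**Proof of Lemma 3.** A *line in direction $x$* of a set $U$ is a fiber of the projection $U\to U_{-x}$. Lines in different directions are counted separately.

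(a) Put $n=N+1$. Given $n$ scores, let $V$ be the set of all their $k$-separable labelings. Each nonempty $U\subseteq V$ meets $\sum_x|U_{-x}|\ge\alpha n|U|$ lines of $V$. By the fractional Hall theorem, each line can distribute one unit of mass among its members so that every labeling receives at least $\alpha n$. Fix such an allocation for each of the finitely many possible sets $V$.

The learner inserts the test score at a uniform position $x$ among the training scores and forms $V$. The known labels specify a line in direction $x$. The learner samples a member from that line's allocation and predicts its $x$-th label.

The resulting $n$ examples are i.i.d. and independent of $x$, and their true labeling lies in $V$ almost surely. Given the examples, the success probability is the mass received by that labeling divided by $n$. This is at least $\alpha$.

(b) The Loomis–Whitney inequality states that $\prod_x|U_{-x}|\ge|U|^{n-1}$. Apply the inequality of arithmetic and geometric means.

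(c) We may assume $n=N+1\ge n_0$. Let $U\subseteq[K]^n$ be admissible, and let $W$ be its projection onto any $n_0$ coordinates.

Suppose a nonzero function on $W$ is orthogonal to every function that ignores some coordinate. It then sums to zero on every line. Its support meets each line in either zero or at least two points, so it is an admissible set with $\lambda\le\frac12$. This contradicts the hypothesis.

Thus, on $U$, every function of $n_0$ coordinates is a sum of functions of fewer of those coordinates. Apply this repeatedly to products of coordinate indicators. It follows that $\mathbb R^U$ has a basis whose members each depend on fewer than $n_0$ coordinates.

The basis members that ignore $x$ are independent functions on $U_{-x}$, so there are at most $|U_{-x}|$ of them. Summing over $x$ gives $\sum_x|U_{-x}|\ge(n-n_0)|U|$. Now apply (a). ∎

### C. Proof of Lemma 4

Define a *conflict graph* on the cells $[n]\times[K]$. For $x\ne x'$ and $i\ne j$, join $(x,i)$ to $(x',j)$ when
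$$v_x^i-v_x^j+v_{x'}^j-v_{x'}^i\le0.$$
Each labeling in $U$ is an independent set of size $n$. The two diagonals of a rectangle $\{x,x'\}\times\{i,j\}$ give opposite values of the left side. Hence at least one of them is an edge.

**Large sets contain a vertex of large degree.** Let $B$ be a set of $b\ge2K\sqrt n$ cells. Since $n\le K^2$, we have $b\ge2n$. By convexity, the number $p$ of pairs of cells of $B$ in a common row satisfies
$$p\ge\frac b2\Big(\frac bn-1\Big)\ge\frac{b^2}{4n}\ge K^2.$$
There are fewer than $K^2/2$ column pairs. By convexity again, $B$ contains at least
$$\frac p2\Big(\frac{2p}{K^2}-1\Big)\ge\frac{p^2}{2K^2}\ge\frac{b^4}{32n^2K^2}$$
rectangles. Different rectangles have different diagonals. So the graph induced on $B$ has a vertex of degree at least $b^3/(16n^2K^2)$.

**Encoding.** Let $I$ be an independent set of size $n$. Start with $B=[n]\times[K]$. While $B$ is nonempty, take a vertex of maximum degree in the graph induced on $B$, breaking ties by a fixed order.

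- If it is outside $I$, delete it.
- If it is in $I$, record $|B|$, then delete it and its neighbors.

No member of $I$ is deleted as a neighbor. The record is therefore a sequence $b_1>\dots>b_n\ge1$. It determines $I$, because it allows the procedure to be replayed.

If $t<n$ and $b_t\ge2K\sqrt n$, then $b_{t+1}\le b_t\big(1-b_t^2/(16n^2K^2)\big)$, and so
$$b_{t+1}^{-2}\ge b_t^{-2}+\frac1{8n^2K^2}.$$
Also $b_1\le nK$. Hence $b_t\le\sqrt8\,nK/\sqrt t$ whenever $b_t\ge2K\sqrt n$. Otherwise $b_t<2K\sqrt n\le2nK/\sqrt t$. In both cases $b_t\le3nK/\sqrt t$, so
$$\sum_tb_t\le S:=6Kn^{3/2}.$$

There are at most $S^n/n!$ tuples of $n$ positive integers with sum at most $S$. At most a fraction $1/n!$ of them are strictly decreasing. Therefore
$$|U|\le\frac{S^n}{(n!)^2}\le\Big(\frac{6e^2K}{\sqrt n}\Big)^n\le\Big(\frac{45K}{\sqrt n}\Big)^n.\qquad∎$$

### D. Proof of Lemma 5

We need three preliminary facts. Say that a set of labelings has *width at most $R$* if each coordinate takes at most $R$ values on it.

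**Lemma 6 (Counting at bounded width).** *If $U\subseteq[K]^n$ is $k$-admissible and has width at most $R$, then for every integer $q\ge2$,*
$$|U|\le(q-1)^n\sum_{i\le\mathrm{ex}_q(K,k)}\binom niR^{qi}.$$

*Proof.* Say that $U$ shatters a coordinate set $S$ if its projection onto $S$ contains a product $\prod_{x\in S}L_x$ with all $|L_x|=q$.

The sets $L_x$ then form a hypergraph of girth greater than $k$. Otherwise there are distinct coordinates $x_1,\dots,x_m$ and distinct labels $j_1,\dots,j_m$, with $2\le m\le k$ and $j_t,j_{t+1}\in L_{x_t}$ cyclically. Both labelings $x_t\mapsto j_t$ and $x_t\mapsto j_{t+1}$ are separable. Applying (1) to them in opposite directions shows that $\sum_t(v_{x_t}^{j_t}-v_{x_t}^{j_{t+1}})$ is both positive and negative. So $|S|\le\mathrm{ex}_q(K,k)$.

It remains to prove the displayed bound, with upper limit $d$, for any set of width at most $R$ that shatters at most $d$ coordinates. For a $q$-set $L$, let $U^L$ consist of the members of $U_{-n}$ that extend by every label in $L$. Then
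$$|U|\le(q-1)|U_{-n}|+\sum_L|U^L|.$$
At most $R^q$ of the sets $U^L$ are nonempty. Each shatters at most $d-1$ coordinates, and all are empty if $d=0$. Induction on $n$ and Pascal's rule finish the proof. ∎

**Lemma 7 (Decay in the edge size).** *For integers $D\ge1$ and $q=2(rD)^k$,*
$$q\cdot\mathrm{ex}_q(K,k)\le\frac{2r}D\,\mathrm{ex}_r(K,k).$$

*Proof.* Let $H$ be a maximal $r$-uniform hypergraph on $q$ vertices with girth greater than $k$ and all degrees at most $D$. A ball of radius $k-1$ has at most $(rD)^{k-1}$ vertices.

If at least $q/2$ vertices had degree below $D$, we could greedily choose $r$ of them at pairwise distance at least $k$. Adding them as an edge would contradict maximality. So $H$ has at least $qD/(2r)$ edges.

Place a copy of $H$ inside each edge of an extremal $q$-uniform hypergraph on $[K]$. Suppose the result has an incidence cycle of length at most $2k$. This cycle cannot lie within one copy. Merging consecutive edges from the same copy gives a closed non-backtracking walk of length at most $2k$ in the original incidence graph, which is impossible. Hence $\mathrm{ex}_r(K,k)\ge\mathrm{ex}_q(K,k)\,qD/(2r)$. ∎

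For a partition of $U$, let $\bar\lambda$ be the average of $\lambda$ over its parts, weighted by their sizes.

**Lemma 8 (Reducing the width).** *Let $U\subseteq[K]^n$ be nonempty with $\ln|U|\le an$, where $a>0$, and let $0<\delta<1$. Then $U$ has a partition into parts of width at most $e^{a/\delta^2}$ with $\bar\lambda\le\lambda(U)+2\delta$.*

*Proof.* Let $Y$ be uniform on $U$, and let $H$ denote entropy in nats. Start with $S=\emptyset$. While some $x$ has $H(Y_x\mid Y_S)>a/\delta$, add it to $S$. Since $H(Y)\le an$, the chain rule shows that the process stops with $|S|\le\delta n$.

Call $x$ *rare* for $y\in U$ if
$$\mathbb P(Y_x=y_x\mid Y_S=y_S)<e^{-a/\delta^2}.$$
By Markov's inequality applied to the negative logarithm, each $x$ is rare for at most $\delta|U|$ labelings.

Partition $U$ according to $y_S$, the set of rare coordinates, and the labels on that set. Within a part, each coordinate is either fixed or takes only values of conditional probability at least $e^{-a/\delta^2}$. This gives the width bound.

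Now count the lines created by the partition. Each direction in $S$ gains at most $|U|$ lines. On a line in direction $x\notin S$, all members for which $x$ is not rare stay in the same part. So this direction gains at most $\delta|U|$ lines. The total gain is at most $2\delta n|U|$. ∎

**Proof of Lemma 5.** Write $d=\mathrm{ex}_r(K,k)\ge1$ and assume $n\ge d$. In part (b), take $r=2$ and $\varepsilon=\frac12$. Say that a partition has *rate $a$* if every part has size at most $e^{an}$. All parts of $U$ are admissible.

*Step 1: removing the dependence on $K$.* Let $a_0$ be the least power of two such that $a_0\ge8/\varepsilon$ and
$$k\ln(ra^3)+2r+2\le a/2\qquad\text{for all }a\ge a_0.$$
Then $a_0=O_{r,\varepsilon}(k\ln k)$.

Suppose the current partition has rate $a$, where $a>a_0$ is a power of two. Apply Lemma 8 to every part with $\delta=1/a$. The new parts have width at most $R=e^{a^3}$. Apply Lemmas 6 and 7 with $D=a^3$ and $q=2(ra^3)^k$. Each new part $U'$ satisfies
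$$\ln|U'|\le n\ln(2q)+a^3q\,\mathrm{ex}_q(K,k)\le n\big(k\ln(ra^3)+2\big)+2rd\le an/2.$$
So the rate halves, while $\bar\lambda$ grows by at most $2/a$.

Start from the trivial partition, with any power of two $a\ge\max\{a_0,\ln K\}$. Repeating this operation gives a partition of rate $a_0$. The increases form a geometric series, so
$$\bar\lambda\le\lambda(U)+2/a_0\le\lambda(U)+\varepsilon/4.\tag2$$

*Step 2: part (a).* Apply Lemma 8 once more with $\delta=\varepsilon/8$. Now $\bar\lambda\le\lambda(U)+\varepsilon/2$. By Lemma 6 with $q=r$, every part satisfies
$$\ln|U'|\le n\ln(r-1)+d\ln(en/d)+64\,r\,d\,a_0/\varepsilon^2.$$
Once $n/d$ exceeds a constant depending only on $k,r,\varepsilon$, the last two terms sum to at most $\varepsilon n/2$. Lemma 3(b) then gives
$$\bar\lambda\ge\frac{e^{-\varepsilon/2}}{r-1}\ge\frac1{r-1}-\frac\varepsilon2,$$
which proves (a).

*Step 3: part (b).* Continue from (2) instead. Set $T=\log_2(8a_0)=O(\ln k)$ and $\delta=1/(16T)$, and assume $n\ge2048T^2d$.

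If the rate is $a\ge\frac14$, apply Lemma 8 and then Lemma 6 with $q=2$. Each new part satisfies
$$\ln|U'|\le d\ln(en/d)+2da/\delta^2\le n/16+an/4\le an/2.$$
After $T$ rounds the rate is $\frac18$, and
$$\bar\lambda\le\lambda(U)+\tfrac18+2\delta T=\lambda(U)+\tfrac14.$$
By Lemma 3(b), $\lambda(U)\ge e^{-1/8}-\frac14>\frac12$. ∎

### E. Proofs of the Theorems and Remaining Propositions

**Proof of Theorem 2.** The lower bound is Lemma 2(b) for an extremal graph. The upper bound follows from Lemmas 5(b) and 3(c). ∎

**Proof of Theorem 3.** Lemma 2(a) gives $N_k(K,\alpha)\ge(\alpha-1/r)\,\mathrm{ex}_r(K,k)$. The upper bound follows from Lemma 3(a) and Lemma 5(a) with $\varepsilon=\frac1{r-1}-\alpha$. ∎

**Proof of Theorem 1.** The error estimate is Theorem 2 with $k=2$. For the lower bound on accuracy, put $n=\min\{N+1,K^2\}$ and use only $n-1$ training examples. Lemma 4 and Lemma 3(a,b) give accuracy at least $\sqrt n/(45K)$.

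For the upper bound, choose a prime $p\in[\sqrt N,2\sqrt N]$ and set $u=\lfloor K/(2p)\rfloor$. If $u=0$, then $K<4\sqrt N$ and there is nothing to prove. Otherwise $u\ge K/(8\sqrt N)$. Also $2u\le K/p\le p$, because $N\ge K$.

Choose a set $J\subseteq\mathbb F_p$ of size $2u$, and identify $J\times\mathbb F_p$ with a subset of the classes. The graphs of the $p^2\ge N$ affine functions on $J$ have size $2u$, and any two share at most one vertex. They form a hypergraph of girth greater than 2. Lemma 2(c) gives $A_2(K,N)\le7/u\le56\sqrt N/K$. ∎

**Proof of Proposition 2.** Suppose MAUC $=1$. Let $m_i$ be the least value of $v^i$ among training examples of class $i$, with $m_i=\infty$ if there are none. Predict a class satisfying $v^i\ge m_i$, if one exists.

Almost surely no wrong class satisfies this inequality. An error therefore requires the test example to be the unique minimizer of $v^y$ within its class $y$ among all $N+1$ examples. At most $K$ examples have this property. Exchangeability gives error at most $K/(N+1)$.

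For the second claim, (1) shows that a $K$-separable list is separable. Two distinct separable labelings $y,y'$ of the same scores cannot have equal class counts. If they did, summing the threshold inequalities for $y$ would give $\sum_xv_x^{y_x}>\sum_xv_x^{y'_x}$, and those for $y'$ would give the reverse.

Hence a $K$-admissible set on $n_0=4K$ points has size at most $\binom{5K-1}{K-1}\le(5e)^K<2^{n_0}$. Apply Lemma 3(b,c). ∎

**Proof of Proposition 3.** Along a cycle in (1), write $a_t=v_t^{y_t}$ and $b_t=v_t^{y_{t+1}}$. Scores are nonnegative and $a_t+b_t\le1$, so the margin assumption gives
$$a_t-b_t+a_{t+1}>\tfrac12\ge\tfrac12(a_t+b_t).$$
Summing over the cycle yields $\sum_ta_t>\sum_tb_t$, which is (1). The distribution thus belongs to $\mathcal P_K$, and Proposition 2 applies.

For sharpness, use the distributions of Lemma 2(b) on the complete graph. Their scores lie in the simplex and have coordinates in $\{0,\frac12,1\}$. Every $\Delta$ is positive by Lemma 1, and is therefore at least $\frac12$. ∎
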